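# Adapting the Step Size Ratio of PDHG on Bilinear Problems: Lower Bounds and a Nearly Optimal Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many adaptive versions of the primal-dual hybrid gradient method (PDHG) tune the ratio of two scalar step sizes and keep their product fixed. On a bilinear problem with condition number $\kappa$, every constant ratio gives the same rate $1-\Theta(1/\kappa^2)$. We show that a varying ratio can do much better, up to a limit set by a quantity $\Delta$ built from the gaps between the singular values.

For every matrix, there is a starting point from which the squared residuals sum to $\Omega(1/\Delta)$ times the first one, whatever the ratios. We give a rule that attains this bound up to logarithmic factors, in any dimension. It needs a lower bound on $\Delta$, observes only norms of the moves, and keeps the step sizes within a factor 2 of their initial values. A second lower bound concerns the last iterate. For singular values $j^{1/d}$ with $d\ge1$, and step sizes in the same range, the optimal worst-case number of iterations to divide the squared error by 20 is $\kappa^{2d/(d+1)}$, up to logarithmic factors.

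We also determine, up to constants, the best asymptotic rate of bounded step size sequences chosen with full knowledge of the problem. The rule and the second lower bound for bounded ratios apply locally to nondegenerate linear programs.

## 1 Introduction

The convergence theory of PDHG [CP11] constrains the product of the primal step size $\tau$ and the dual step size $\sigma$, and leaves their ratio free. Implementations adjust this ratio by balancing residuals [GLY15], by balancing movements between restarts [ADH+21], or through a learned policy [SOT26]. Fercoq [Fer24] proposed to estimate the spectral radius of the iteration during the run and to look for the ratio that minimizes it.

This program meets an obstacle on linear programs. Near a nondegenerate solution, PDHG solves a bilinear problem, and its spectral radius depends on $\tau\sigma$ alone [LFP18]. Section 5 of [Fer24] infers that the methods of that paper cannot affect the rate there. With constant step sizes, the last iterate needs order $\kappa^2\log(1/\epsilon)$ iterations, whereas averaging and restarting need the optimal $\kappa\log(1/\epsilon)$ [AHLL23].

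A spectral radius, however, describes frozen step sizes. We ask what can be achieved by changing the ratio at every iteration, without averaging, momentum or restarts. The answer depends on more than $\kappa$. Let $\omega_1\le\dots\le\omega_n$ be the nonzero singular values of $\sqrt{\tau\sigma}A$, with multiplicity, and put $\omega_0=0$. The relevant quantities are

$$
\Delta=\min_{1\le j\le n}\max\big(\omega_j-\omega_{j-1},\,\omega_j^2\big),\qquad
\Gamma=\min_{1\le j\le n}\max\Big(\frac{\omega_j}{j},\,\omega_j^2\Big). \tag{1}
$$

The first involves individual gaps and the second involves average gaps.

We prove two lower bounds, valid for every matrix and a worst-case starting point, even when the step sizes are chosen with knowledge of the solution. The squared residuals sum to $\Omega(1/\Delta)$ times the first one (Theorem 1). If the ratio is bounded, dividing the squared error by 20 takes $\Omega(1/\Gamma)$ iterations (Theorem 2).

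We then construct a rule that converges linearly with speed $\Delta/\log^2(2/\Delta)$, given $\Delta$ up to a constant factor (Theorem 3). Up to logarithmic factors, it matches the first bound on every matrix, and the second whenever $\Delta$ and $\Gamma$ have the same order. As a result, every exponent of $\kappa$ in $[1,2)$ is the optimal one, for bounded ratios, on some family of matrices. We also show that a suitable bounded sequence reaches the asymptotic rate $1-\Theta(1/\kappa)$ as soon as the nonzero singular values are distinct (Theorem 4).

The closest lower bounds that we know treat either constant step sizes [AHLL23, LY22] or a broad class of first-order methods, for which they give only $\kappa\log(1/\epsilon)$ [AHLL23]. Shugart and Altschuler [SA25] accelerate gradient descent-ascent on bilinear problems with predetermined step sizes, some of which are negative. Ours are positive and satisfy the usual PDHG condition at every iteration.

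The mechanism of our rule comes from control theory. It is a quadratic feedback in the sense of Jurdjevic and Quinn [JQ78], known in physics as parametric feedback cooling [GDQN12]. Ball and Slemrod [BS79] studied such feedbacks for infinitely many modes using nonharmonic Fourier series. The idea that crowded frequencies slow down a single controller is familiar from stochastic cooling [vdM85]. What we add is a rate for PDHG that does not depend on the number of modes, together with lower bounds that match it.

## 2 Problem, notation and modal form of the algorithm

### 2.1 PDHG with a varying ratio

We consider

$$
\min_x\max_y\ c^\top x+\langle Ax,y\rangle-b^\top y ,
$$

where $A\neq0$ and a saddle point $z_*=(x_*,y_*)$ exists. With $z_k=(x_k,y_k)$, PDHG reads

$$
y_{k+1}=y_k+\sigma_k(Ax_k-b),\qquad x_{k+1}=x_k-\tau_k\big(c+A^\top(2y_{k+1}-y_k)\big). \tag{2}
$$

We fix $\gamma\in(0,1)$ and initial step sizes with $\tau_0\sigma_0\|A\|^2\le\gamma$. Unless stated otherwise, the constants in $O$, $\Omega$ and $\Theta$ depend only on $\gamma$. A sequence of positive step sizes is *admissible* if $\tau_k\sigma_k=\tau_0\sigma_0$ for all $k$. It is *$r$-bounded* if, in addition, $1/r\le\tau_k/\tau_0\le r$.

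The $\omega_j$ are the nonzero singular values of $\sqrt{\tau_0\sigma_0}A$, and $\kappa=\omega_n/\omega_1$. Bounds written in terms of $\kappa$ assume $\tau_0\sigma_0\|A\|^2=\gamma$, so that $\omega_1=\sqrt\gamma/\kappa$. One of the first $j$ gaps is at most $\omega_j/j$, hence

$$\omega_1^2\le\Delta\le\Gamma\le\omega_1 .$$

As in [Fer24], let $\|z\|_{V_k}^2=\|x\|^2/\tau_k+2\langle Ax,y\rangle+\|y\|^2/\sigma_k$. The squared residual and the imbalance are

$$
E_k=\|z_{k+1}-z_k\|_{V_k}^2,\qquad I_k=\frac{\|y_{k+1}-y_k\|^2}{\sigma_k}-\frac{\|x_{k+1}-x_k\|^2}{\tau_k}.
$$

We write $D_k$ for the squared distance from $z_k$ to the set of saddle points, measured with the fixed quadratic form $\|x\|^2/\tau_0+\|y\|^2/\sigma_0$.

### 2.2 Decomposition into modes

Consider an admissible sequence and set $v_k=\frac12\log(\tau_{k+1}/\tau_k)$. The component of $z_k-z_*$ in $\ker A\times\ker A^\top$ is constant and plays no role. Let $Z_{j,k}=(X_{j,k},Y_{j,k})$ be the coordinates of $(x_k-x_*)/\sqrt{\tau_k}$ and $(y_k-y_*)/\sqrt{\sigma_k}$ on the $j$th pair of singular vectors. We call this pair of coordinates mode $j$. Then (2) becomes

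$$
Z_{j,k+1}=\begin{pmatrix}e^{-v_k}&0\\0&e^{v_k}\end{pmatrix}B(\omega_j)Z_{j,k},\qquad
B(\omega)=\begin{pmatrix}1-2\omega^2&-\omega\\ \omega&1\end{pmatrix}. \tag{3}
$$

Each step has determinant $1-\omega_j^2$. A sequence fixed in advance therefore cannot guarantee $D_k<(1-\omega_1^2)^kD_0$ for all nonoptimal starting points. A similar determinant argument appears in [SA25]. Any gain must come from adaptivity.

Write $\omega_j=\sin\theta_j$ with $0<\theta_j<\pi/2$, so that $\cos\theta_j\ge\sqrt{1-\gamma}$. We omit $j$ when discussing one mode.

**Lemma 1.** *Define*

$$
w_k=e^{i\theta/2}X_k+ie^{-i\theta/2}Y_k,\qquad \zeta_k=\sin\theta\,e^{i\theta}w_k,\qquad \lambda=\cos\theta\,e^{i\theta},
$$

*and the real-linear maps*

$$K(v)w=\cosh v\;w-\frac{\sinh v}{\cos\theta}\,(\bar w+i\sin\theta\;w).$$

*Then $w_{k+1}=K(v_k)(\lambda w_k)$ and $\zeta_{k+1}=\lambda K(v_k)\zeta_k$. Moreover,*

$$
E_k=\sum_j|\zeta_{j,k}|^2=\Theta\Big(\sum_j\omega_j^2|Z_{j,k}|^2\Big),\qquad I_k=\sum_j\frac{\Re(\zeta_{j,k}^2)}{\cos\theta_j}. \tag{4}
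$$

*Proof.* Comparing the coefficients of $X$ and $Y$ shows that $B(\omega)$ multiplies $w$ by $\lambda$, and that

$$(\bar w+i\sin\theta\,w)/\cos\theta=e^{i\theta/2}X-ie^{-i\theta/2}Y.$$

Thus $K(v)$ represents $\operatorname{diag}(e^{-v},e^v)$. This gives the recursion for $w_k$, and the one for $\zeta_k=\tan\theta\,\lambda w_k$ follows.

Next, $|w|^2=X^2+2\omega XY+Y^2$ and $\Re(w^2)=\cos\theta\,(X^2-Y^2)$. The move $z_{k+1}-z_k$, scaled with $\tau_k$ and $\sigma_k$, has complex coordinate $(\lambda-1)w_k=i\zeta_k$. Applying the two identities to this move gives (4). ∎

For an $r$-bounded sequence, (4) implies

$$
E_k=O(rD_k),\qquad D_k=O(rE_k/\omega_1^2). \tag{5}
$$

## 3 Lower bounds for adaptive step sizes

Both bounds exploit the same difficulty. Two modes with close frequencies react almost identically to the step sizes. If one starts in the primal space and the other in the dual space, what helps the first harms the second.

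### 3.1 Sum of the squared residuals

**Theorem 1.** *For every $A$, there is a starting point with $E_0>0$ such that every admissible sequence, bounded or not, satisfies*

$$\sum_{k\ge0}E_k=\Omega(E_0/\Delta).$$

*Proof.* Let $j$ attain the minimum that defines $\Delta$. We construct a starting point with $0<E_0\le4$ and a quantity $W_k$ such that

$$
W_0=1,\qquad |W_k|=O(E_k),\qquad |W_{k+1}-W_k|=O(\Delta E_k). \tag{6}
$$

This is enough. If $\sum_kE_k$ is finite, then $W_k\to0$, and so $1\le\sum_k|W_{k+1}-W_k|=O(\Delta\sum_kE_k)$.

Suppose that $j\ge2$. Put $\omega=\omega_{j-1}$ and $\omega'=\omega_j$, and call the corresponding modes $Z_k$ and $Z'_k$. Start from $Z_0=(1/\omega,0)$ and $Z_0'=(0,1/\omega')$, with the other modes at zero. Then $E_0=2$. Consider the Wronskian $W_k=\omega\omega'\det(Z_k,Z_k')$. The diagonal matrix in (3) has determinant 1, so

$$
W_{k+1}=(1-\omega^2)W_k+\omega\omega'\det\big(B(\omega)Z_k,\,(B(\omega')-B(\omega))Z_k'\big). \tag{7}
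$$

By (4), $\omega\omega'|Z_k||Z_k'|=O(E_k)$. Since $\omega^2\le\Delta$ and $\|B(\omega')-B(\omega)\|=O(\Delta)$, we obtain (6).

If $j=1$, then $\Delta=\omega_1$. Start from $Z_{1,0}=(1,1)/\omega_1$, with the other modes at zero, and put $W_k=\omega_1^2X_{1,k}Y_{1,k}$. The diagonal matrix preserves $XY$, and $B(\omega_1)$ differs from the identity by $O(\omega_1)$. Again (6) holds. ∎

### 3.2 Last iterate

Theorem 1 leaves room for a run that lets the residual grow and then removes it quickly. The next bound covers such runs. It also allows the product of the step sizes to decrease.

**Theorem 2.** *Let $1\le j\le n$. There is a starting point with $D_0>0$ such that every positive sequence with $\tau_l\sigma_l\le\tau_0\sigma_0$ for all $l$ satisfies*

$$
D_k>\tfrac1{16}(1-\omega_j^2)^kD_0 \tag{8}
$$

*for all $k<3j/8$. If also $\tau_l\le r\tau_0$ and $\sigma_l\le r\sigma_0$ for all $l$, then (8) holds for all $k\le\frac{(1-\gamma)j}{26\,r\,\omega_j}$.*

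*In particular, there is a starting point from which every $r$-bounded sequence satisfies*

$$
D_k>D_0/20\qquad\text{for all }k\le\frac{1-\gamma}{26\,r\,\Gamma}. \tag{9}
$$

*Proof.* Here we scale the coordinates with $\tau_0$ and $\sigma_0$ at all iterations. Put $t_l=\tau_l/\tau_0$ and $s_l=\sigma_l/\sigma_0$. The first $k$ iterations multiply a mode with singular value $\omega$ by

$$
P(\omega)=B_{k-1}(\omega)\cdots B_0(\omega),\qquad
B_l(\omega)=\begin{pmatrix}1-2t_ls_l\omega^2&-t_l\omega\\ s_l\omega&1\end{pmatrix}.
$$

Since $\det B_l=1-t_ls_l\omega^2$, we have $\det P(\omega)\ge\delta:=(1-\omega_j^2)^k$ on $[0,\omega_j]$. Define

$$
F=P_{11}^2+P_{21}^2-P_{12}^2-P_{22}^2 .
$$

This polynomial has degree at most $4k$. It is even, because changing the sign of $\omega$ conjugates each $B_l$ by $\operatorname{diag}(1,-1)$. It also vanishes at 0.

For $p\le j$, start mode $p$ at $(1,0)$ if $p$ is odd and at $(0,1)$ if $p$ is even. Start the other modes at zero. Then $D_0=j$. Suppose that (8) fails. Call $p\le j$ *good* if mode $p$ has squared norm at most $\delta/2$ at iteration $k$. At most $j/8$ indices are not good.

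The product of the norms of the two columns of $P(\omega_p)$ is at least $\delta$. For a good $p$, one column has squared norm at most $\delta/2$, so the other has squared norm at least $2\delta$. Hence

$$(-1)^pF(\omega_p)\ge3\delta/2\qquad\text{for every good }p.$$

In particular $F\ne0$. At least $3j/4-1$ pairs $(p,p+1)$ consist of two good indices, and each gives a zero of $F$ strictly between $\omega_p$ and $\omega_{p+1}$. Counting the zero at the origin twice, $F$ has at least $3j/4+1$ zeros in $[0,\omega_j]$ and at least $3j/2$ real zeros. The degree bound yields $k\ge3j/8$.

Now assume $t_l,s_l\le r$, where necessarily $r\ge1$. For complex $\omega$,

$$
\|B_l(\omega)\|\le1+r|\omega|+2|\omega|^2\le e^{2r|\omega|}. \tag{10}
$$

Thus $|F(\omega)|\le2e^{12rk\omega_j}$ for $|\omega|\le3\omega_j$. We apply Jensen's formula on the disc of radius $2\omega_j$ centered at $\omega_p$, for a good $p$. The zeros in $[0,\omega_j]$ lie within half of this radius, so

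$$
\tfrac32\,\delta\cdot2^{3j/4+1}\le2e^{12rk\omega_j}.
$$

Using $\log(1/\delta)\le k\omega_j/(1-\gamma)$, we obtain $j/2<13rk\omega_j/(1-\gamma)$. This proves the second claim.

For (9), take the index $j$ that defines $\Gamma$. Then $j/\omega_j\ge1/\Gamma$, and $(1-\omega_j^2)^k\ge1-k\Gamma\ge25/26$ in the stated range. ∎

## 4 Adaptive step sizes based on the imbalance

### 4.1 The adaptive algorithm

By Lemma 1, the derivative of $\sum_j|K_j(v)\zeta_{j,k}|^2$ at $v=0$ is $-2I_k$. This suggests increasing $\tau$ when the *dual* move dominates, which is the opposite sign to residual balance [GLY15]. We work in blocks of $T$ iterations and return to the initial step sizes after each block.

> **Algorithm 1: PDHG with imbalance feedback**
>
> Input: $z_0$ not a saddle point, $\tau_0$, $\sigma_0$, an integer $T\ge3$ and a gain $\alpha>0$.
>
> For $k=0,1,2,\dots$
> 1. Compute $z_{k+1}$ by (2).
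> 2. Set $l=\lfloor k/T\rfloor$ and $M_l=e^{-\alpha l/2}E_0$.
> 3. If $T$ divides $k+1$, set $\tau_{k+1}=\tau_0$. Otherwise set $\tau_{k+1}=\tau_k\exp\big(2\alpha I_k/(TM_l)\big)$.
> 4. Set $\sigma_{k+1}=\tau_0\sigma_0/\tau_{k+1}$.

The number $M_l$ will bound the energy $|\zeta_j|^2$ of each slow mode separately, and it may become much smaller than $E_k$. This normalization lets all the slow modes be damped at once, at a speed that does not depend on their number. We write $\ell=\log T$.

### 4.2 Response of one mode

When many modes are active, $\sum_k|v_k|$ need not be small over a block. We therefore measure $v$ in the frequency domain. For $f=(f_0,\dots,f_{T-1})\in\mathbb C^T$, with products taken entrywise, let

$$
\hat f(\xi)=\sum_{k<T}f_ke^{-ik\xi},\qquad \|f\|_*=\max_{\xi\in\mathbb R}|\hat f(\xi)|,\qquad \|a\|_{\mathrm m}=\max_{\|f\|_*\le1}\|af\|_* .
$$

Both norms are invariant under conjugation and under multiplication by $(e^{ik\xi})_k$. We use three standard facts.

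- Parseval's identity gives $\|f\|_2\le\|f\|_*$. Hence $\|f^p\|_*\le\|f^p\|_1\le\|f\|_*^p$ for integers $p\ge2$.
- The maximum principle gives $|\sum_kf_kq^k|\le\|f\|_*$ for $|q|\le1$.
- The partial sums $(Sf)_k=\sum_{m<k}f_m$ satisfy

$$
\max_{0\le k\le T}|(Sf)_k|+\|Sf\|_{\mathrm m}=O(\ell\,\|f\|_*). \tag{11}
$$

To see (11), write $(Sf)_k=\frac1{2\pi}\int_{-\pi}^{\pi}\hat f(\xi)\Psi(\xi)e^{ik\xi}\,d\xi$ with $\Psi(\xi)=\sum_{m=1}^Te^{-im\xi}$. Each sequence $(e^{ik\xi})_k$ has norm 1 for $\|\cdot\|_{\mathrm m}$, and $\int|\Psi|=O(\ell)$.

**Lemma 2.** *There is $c_1>0$, depending only on $\gamma$, with the following property. Let $v\in\mathbb R^T$ and $\nu=\|v\|_*\le c_1/\ell$. Let $\zeta_{k+1}=\lambda K(v_k)\zeta_k$ for $k<T$, and write $\zeta_k=\lambda^ka_k$. Then*

$$
|a_k-a_0|=O(\ell\nu)|a_0|\qquad(0\le k\le T), \tag{12}
$$

$$
a_T=a_0-\frac{\hat v(2\theta)\,\bar a_0+i\sin\theta\,\hat v(0)\,a_0}{\cos\theta}+O(\ell\nu^2)|a_0|, \tag{13}
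$$

$$
\Big|\sum_{k<T}q^ka_k^2\Big|=O\Big(|a_0|^2\min\Big(T,\frac1{|1-q|}\Big)\Big)\qquad(|q|\le1). \tag{14}
$$

*Proof.* The increments $f_k=a_{k+1}-a_k$ are

$$
f_k=(\cosh v_k-1)\,a_k-\frac{\sinh v_k}{\cos\theta}\big(e^{-2ik\theta}\bar a_k+i\sin\theta\,a_k\big). \tag{15}
$$

Power series and the first fact give $\|\cosh v-1\|_*+\|\sinh v-v\|_*=O(\nu^2)$. Thus $\|f\|_*=O(\nu)\|a\|_{\mathrm m}$. Since $a=a_0+Sf$, (11) yields

$$\|a\|_{\mathrm m}\le|a_0|+O(\ell\nu)\|a\|_{\mathrm m}.$$

For $c_1$ small, we deduce that $\|a\|_{\mathrm m}\le2|a_0|$ and $\|f\|_*=O(\nu)|a_0|$. Applying (11) again gives (12) and $\|a-a_0\|_{\mathrm m}=O(\ell\nu)|a_0|$.

In (15), replace $\cosh v_k$ by 1, $\sinh v_k$ by $v_k$ and $a_k$ by $a_0$. By the preceding bounds, this changes $f$ by $O(\ell\nu^2)|a_0|$ in the norm $\|\cdot\|_*$. Since $a_T-a_0=\hat f(0)$, we get (13).

In (14), the bound $O(T|a_0|^2)$ follows from (12). For the other bound, summation by parts gives

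$$
(1-q)\sum_{k<T}q^ka_k^2=a_0^2-q^Ta_T^2+q\sum_{k<T}q^k(2a_kf_k+f_k^2).
$$

The last sum has modulus at most $2\|a\|_{\mathrm m}\|f\|_*+\|f\|_*^2=O(|a_0|^2)$. ∎

### 4.3 One block of iterations

Call mode $j$ *slow* if $\omega_j^2<\Delta$ and *fast* otherwise. The slow modes are $1,\dots,n_s$, possibly with $n_s=0$. By (1), each of them satisfies $\theta_j-\theta_{j-1}\ge\omega_j-\omega_{j-1}\ge\Delta$, where $\theta_0=0$. Hence $n_s\le\Delta^{-1/2}$.

We call the points $0,\pm2\theta_1,\dots,\pm2\theta_{n_s}$ of $\mathbb R/2\pi\mathbb Z$ the *nodes*. Since $2\pi-4\theta_{n_s}\ge4\sqrt{1-\gamma}$, their mutual distances are $\Omega(\Delta)$.

We say that the state is *below $M$* if $|\zeta_j|^2\le M$ for every slow mode and $\sum_{j\text{ fast}}|\zeta_j|^2\le M$.

**Lemma 3.** *There is $c_0\in(0,1]$, depending only on $\gamma$, with the following property. Assume*

$$
\frac{\ell}{T\Delta}\le c_0,\qquad \alpha\ell\le c_0, \tag{16}
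$$

*and put $\chi=\alpha\ell+\ell/(T\Delta)$. If the state of Algorithm 1 is below $M_l$ at iteration $lT$, then it is below $M_{l+1}$ at iteration $(l+1)T$, and*

$$E_{(l+1)T}\le e^{O(\alpha\chi)}E_{lT}.$$

*Within the block, $E_k\le2E_{lT}$ and $1/2\le\tau_k/\tau_0\le2$.*

*Proof.* Number the iterations from the start of the block and write $M=M_l$. Set $v_k=\alpha I_k/(TM)$ for all $0\le k<T$, including $k=T-1$. The return to $\tau_0$ amounts to applying $K(v_{T-1})$ and then a correction $K(-\hat v(0))$ to each $w_j$.

*Step 1: the signal produced by a given input.* For $u\in\mathbb R^T$, run the block from the same state with $u$ in place of $v$. Let $\Phi(u)_k$ be the resulting value of $\alpha I_k/(TM)$. Suppose that $\|u\|_*\le c_1/\ell$. By (4),

$$
\widehat{\Phi(u)}(\xi)=\frac{\alpha}{2TM}\sum_j\frac{H_j(\xi)+\overline{H_j(-\xi)}}{\cos\theta_j},\qquad
H_j(\xi)=\sum_{k<T}\big(\lambda_j^2e^{-i\xi}\big)^ka_{j,k}^2 .
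$$

We bound each $H_j$ with (14). For a fast mode, $|1-\lambda_j^2e^{-i\xi}|\ge\omega_j^2\ge\Delta$. The fast modes together therefore contribute $O(M/\Delta)$ to the sum.

For a slow mode, attach $H_j(\xi)$ to the node $2\theta_j$ and $\overline{H_j(-\xi)}$ to the node $-2\theta_j$. Attach a zero term to the node 0. We have $|1-\rho e^{i\varphi}|\ge|\varphi|/\pi$ for $0\le\rho\le1$ and $|\varphi|\le\pi$. So a term whose node is at distance $t$ from $\xi$ is $O(M\min(T,1/t))$. For $m\ge2$, the $m$th nearest node is at distance $\Omega(m\Delta)$, and there are at most $2\sqrt T+1$ nodes. Summing a harmonic series gives

$$
\widehat{\Phi(u)}(\xi)=(\text{contribution of a node nearest to }\xi)+O\Big(\frac{\alpha\ell}{T\Delta}\Big). \tag{17}
$$

That contribution is $O(\alpha)$. Hence $\|\Phi(u)\|_*\le C_1\alpha$, where $C_1$ depends only on $\gamma$.

*Step 2: closing the loop.* Take $c_0\le c_1/C_1$. Then $\Phi$ maps the set $\{\|u\|_*\le C_1\alpha\}$ into itself. The entry $\Phi(u)_k$ depends only on $u_0,\dots,u_{k-1}$, and $v=\Phi(v)$. By induction, the $m$th iterate of $\Phi$ started at 0 agrees with $v$ in its first $m$ entries. Taking $m=T$ shows that $\|v\|_*\le C_1\alpha$.

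For $c_0$ small, (11) and (12) now give the two claims within the block. We also evaluate (17) at the nodes, with $u=v$. Using (12), we find for every slow $j$

$$
\hat v(0)=O(\alpha\chi),\qquad
\hat v(2\theta_j)=\frac{\alpha\mu_j\,a_{j,0}^2}{2M\cos\theta_j}+O(\alpha\chi),\qquad
\mu_j=\frac1T\sum_{k<T}\cos^{2k}\theta_j .
$$

In particular, the final correction multiplies each $|\zeta_j|$ by $1+O(\alpha\chi)$.

*Step 3: decrease.* Consider a slow mode, and put $\eta=|a_0|^2/M\le1$ and $\rho=\cos^{2T}\theta\le\mu$. By (13),

$$
a_T=\Big(1-\frac{\alpha\mu\eta}{2\cos^2\theta}\Big)a_0+O(\alpha\chi)|a_0| .
$$

The factor in parentheses is positive when $c_0$ is small. The block therefore multiplies $|\zeta|^2$ by at most $\rho\,e^{-\alpha\rho\eta+O(\alpha\chi)}$. The function $t\mapsto te^{-\alpha t}$ is increasing on $[0,1]$, so the new value of $|\zeta|^2/M$ is at most

$$
\rho\eta\,e^{-\alpha\rho\eta}\,e^{O(\alpha\chi)}\le e^{-\alpha+O(\alpha\chi)}\le e^{-\alpha/2}.
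$$

The last inequality holds for $c_0$ small, since $\chi\le2c_0$.

For a fast mode, (12) shows that the block multiplies $|\zeta|^2$ by at most $2(1-\Delta)^T\le2e^{-1/c_0}\le e^{-\alpha/2}$. Thus the new state is below $M_{l+1}$, and no $|\zeta_j|^2$ has grown by more than a factor $e^{O(\alpha\chi)}$. ∎

### 4.4 Convergence with varying step sizes

**Theorem 3.** *Under (16), Algorithm 1 generates a 2-bounded sequence and satisfies, from every nonoptimal starting point,*

$$
E_k\le7\sqrt T\,\exp\Big(-\frac{\alpha k}{2T}\Big)E_0 . \tag{18}
$$

*Let $C$ be a sufficiently large constant depending only on $\gamma$.*

1. *With $T=\lceil C\Delta^{-1}\log(2/\Delta)\rceil$ and $\alpha=c_0/\ell$, for every $\epsilon\in(0,1)$ we have $D_k\le\epsilon D_0$ after*
$$O\Big(\frac1\Delta\log^2\frac2\Delta\;\log\frac2{\Delta\epsilon}\Big)\ \text{iterations.}$$
2. *With $T=\lceil C\Delta^{-1}\log^2(2/\Delta)\rceil$ and $\alpha=c_0/\ell^2$, we have*
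$$\sum_{k\ge0}E_k=O\Big(\frac{E_0}{\Delta}\log^5\frac2\Delta\Big).$$

*Proof.* The initial state is below $M_0=E_0$. By Lemma 3 and induction, the state at iteration $lT$ is below $M_l$. Hence $E_{lT}\le(n_s+1)M_l\le2\sqrt Te^{-\alpha l/2}E_0$. The bounds within a block give (18) and 2-boundedness.

In the first case, (16) holds for $C$ large. By (5) and $\omega_1\ge\Delta\ge1/T$, we have $D_k=O(T^{5/2}e^{-\alpha k/(2T)}D_0)$, which gives the iteration count.

In the second case, $C$ large ensures (16) and $\chi\le2c_0/\ell$. Lemma 3 gives $E_{lT}\le e^{O(\alpha\chi l)}E_0=O(E_0)$ for $l\le\ell/\alpha$. For larger $l$, we use $E_{lT}\le2e^{-\alpha(l-\ell/\alpha)/2}E_0$. Therefore

$$\sum_kE_k\le2T\sum_lE_{lT}=O(T\ell E_0/\alpha). \qquad ∎$$

**Remark.** Theorems 1 and 3 determine the optimal worst-case value of $\sum_kE_k/E_0$ for each individual matrix, up to a factor $O(\log^5(2/\Delta))$. Condition (16) only asks for $T$ to be large enough. The parameter choices and the resulting bounds thus remain valid with $\Delta$ replaced by any positive lower bound.

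## 5 Asymptotic rate

The bounds of Section 3 may be caused by an initial phase of the run. We now consider the criterion of [Fer24], the asymptotic rate, and allow that phase to be arbitrarily long. Define the *speed* of a run as $\liminf_k-\frac1k\log D_k$, and let

$$
\Lambda=\min\big(\{\omega_1\}\cup\{\omega_j^2:\ \omega_j=\omega_{j-1}\}\big).
$$

Thus $\Lambda=\omega_1$ when the $\omega_j$ are distinct. For comparison, constant step sizes have worst-case speed $\Theta(\omega_1^2)$. In this section, constants may depend on $\gamma$ and $r$.

**Theorem 4.** *Let $r>1$. From every starting point, some $r$-bounded sequence has speed $\Omega(\Lambda)$. From some starting point, every $r$-bounded sequence has speed $O(\Lambda)$.*

*Proof.* We begin with the second claim. If $\Lambda=\omega_1$, start with mode 1 nonzero. By (10),

$$\|B_l(\omega_1)^{-1}\|=\|B_l(\omega_1)\|/(1-\omega_1^2)\le e^{O(\omega_1)},$$

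which bounds the speed. If $\Lambda=\omega_j^2$ with $\omega_j=\omega_{j-1}$, start these two modes as in Theorem 1. Then (7) gives $W_k=(1-\Lambda)^k$, while $W_k=O(E_k)=O(D_k)$.

For the first claim, we may assume that $\Lambda$ is below a small constant. Otherwise constant step sizes suffice, since their speed is at least $\omega_1^2\ge\Lambda^2$. Let $J$ be the set of modes with $\omega_j^2<\Lambda$ and $w_{j,0}\ne0$. Their angles are distinct and lie in $[\Lambda,2\sqrt\Lambda]$. We construct a sequence that contracts one direction in each of these modes, and then steer the modes into those directions.

*Step 1: contracting directions.* Put $h=\frac12\log r$ and $N=\lceil C_2/\Lambda\rceil$, with $C_2$ large. Let $\tau$ alternate between $\tau_0$ and $r\tau_0$, on stretches whose lengths are independent and uniform on $\{N+1,\dots,2N\}$. A stretch of length $t$, with the switch that ends it, acts as

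$$w\mapsto\cos^t\theta\;K(\pm h)(e^{it\theta}w).$$

If $\omega^2\ge\Lambda$, this divides $|w|$ by at least 2 when $C_2$ is large.

For a mode in $J$, discard the factor $\cos^t\theta\le1$. The remaining map has determinant 1. Indeed, $K(\pm h)w=pw+q\bar w$ with $|p|^2-|q|^2=1$ and $|p|\ge\cosh h$. The periodic function $G(\varphi)=\log|p+qe^{-2i\varphi}|$ has mean $\log|p|$. Its supremum norm and its Lipschitz constant are $O(1)$. Comparing a sum with an integral, we get for every $\varphi$

$$
\frac1N\sum_{t=N+1}^{2N}G(\varphi+t\theta)=\log|p|+O\Big(\theta+\frac1{N\theta}\Big)\ge\frac12\log\cosh h,
$$

provided that $\Lambda$ is small and $C_2$ is large. Conditionally on the past, each stretch thus increases $\log|w|$ by at least $\frac12\log\cosh h$ in expectation.

Grouping the stretches in pairs gives bounded i.i.d. matrices $Q_1,Q_2,\dots$ in $SL_2(\mathbb R)$ with

$$\beta:=\lim_m\tfrac1m\,\mathbb E\log\|Q_m\cdots Q_1\|\ge\log\cosh h>0.$$

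For such matrices, Oseledets' theorem [Ose68] provides almost surely a line whose nonzero vectors $w$ satisfy $\frac1m\log|Q_m\cdots Q_1w|\to-\beta$. Fix a realization for which this line $U_j$ exists for every $j\in J$. If the sequence is started with $w_j\in U_j$ for all $j\in J$, its speed is $\Omega(1/N)=\Omega(\Lambda)$.

*Step 2: steering.* Assume $m=|J|\ge1$, and let $\varphi=(\arg w_j)_{j\in J}$, a point of the flat torus of dimension $m$. Run $2m+1$ iterations with $\sum_kv_k=0$ and $\sum_k|v_k|\le h$. These step sizes are $r$-bounded and return to $\tau_0$. By Lemma 1, the derivative at $v=0$ of the final argument of $w_j$ with respect to $v_k$ is

$$
\frac{\sin\big(2\varphi_j+2(k+1)\theta_j\big)-\sin\theta_j}{\cos\theta_j}.
$$

This differential maps the hyperplane $\sum_kv_k=0$ onto $\mathbb R^m$. Otherwise, a nontrivial combination of the $m$ sinusoids would be constant for $k=0,\dots,2m$. That is impossible, because the Vandermonde matrix of the $2m+1$ distinct numbers $1,e^{\pm2i\theta_j}$ is invertible.

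By the inverse function theorem and compactness of the torus, there is $\varrho>0$, depending on the problem but not on $\varphi$, such that we can reach the whole ball of radius $\varrho$ around $(\varphi_j+(2m+1)\theta_j)_{j\in J}$. After $s$ repetitions, we can reach a ball of radius $s\varrho$, which covers the torus for $s$ large. Finitely many iterations therefore place every $w_j$ in $U_j$. We continue with the sequence of Step 1. ∎

Unlike Algorithm 1, this construction uses the exact modal decomposition of the error. It is only an existence result.

## 6 Nondegenerate linear programs

For the program $\min\{c^\top x: Ax=b,\ x\ge0\}$, PDHG is (2) with a positive part applied to the primal update. Assume that there are a saddle point $z_*$ and an index set $\mathcal B$ such that $A_{\mathcal B}$ is square and invertible, $x_*$ is positive on $\mathcal B$, and $c+A^\top y_*$ is positive outside $\mathcal B$. The saddle point is then unique. The following is the usual identification argument [LFP18].

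**Proposition 1.** *Define $\Delta$ and $\Gamma$ from $A_{\mathcal B}$. Theorem 3 holds for the linear program from every nonoptimal point close enough to $z_*$ whose primal part is supported on $\mathcal B$. PDHG with constant step sizes reaches such a point, or $z_*$, in finitely many iterations. For each $r\ge1$, (9) holds from some starting points arbitrarily close to $z_*$.*

*Proof.* Fix $r$. The strict inequalities give a neighborhood $\mathcal U$ of $z_*$ with the following property. From a point of $\mathcal U$, an iteration with $r$-bounded step sizes sets the primal coordinates outside $\mathcal B$ to zero and does not truncate the others. On points of $\mathcal U$ supported on $\mathcal B$, it therefore coincides with (2) for $A_{\mathcal B}$, with the same $E_k$ and $I_k$.

The bilinear run of Algorithm 1 satisfies $D_k=O(T^{5/2}D_0)$, so it stays in $\mathcal U$ if $D_0$ is small. With constant step sizes, the iterates converge to $z_*$ [CP11], so they are eventually close to it and supported on $\mathcal B$. Finally, (9) involves finitely many iterations and is invariant under scaling of the initial error. By (10), a small enough error keeps all $r$-bounded runs in $\mathcal U$ during these iterations. ∎

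In particular, adapting the ratio improves the rate on the linear program whenever $\Delta/\log^2(2/\Delta)$ is much larger than $\omega_1^2$.

## 7 Evaluation on three families of matrices

We take $\tau_0\sigma_0\|A\|^2=\gamma$ throughout this section.

### 7.1 Power-law spectra

Let $A=\operatorname{diag}(1^{1/d},\dots,n^{1/d})$ for a real $d\ge1$, so that $\kappa=n^{1/d}$. For integer $d$, this is the growth that Weyl's law gives for a gradient operator in dimension $d$.

**Proposition 2.** *For this matrix, there is a starting point from which every 2-bounded sequence needs $\Omega(\kappa^{2d/(d+1)})$ iterations to reach $D_k\le D_0/20$. Algorithm 1, tuned as in the first case of Theorem 3, reaches it from every starting point in $O(\kappa^{2d/(d+1)}\log^3(2\kappa))$ iterations, with a constant depending on $d$ and $\gamma$.*

*Proof.* We have $\omega_j=\sqrt\gamma\,j^{1/d}/\kappa$. Concavity gives $\omega_j-\omega_{j-1}\ge\omega_j/(dj)$, so $\Gamma/d\le\Delta\le\Gamma$. The sequence $\omega_j/j$ is nonincreasing and $\omega_j^2$ is increasing. Both are $\Theta(\kappa^{-2d/(d+1)})$ at $j=\lceil\kappa^{d/(d+1)}\rceil\le n$. Hence $\Gamma=\Theta(\kappa^{-2d/(d+1)})$, and we apply Theorems 2 and 3. ∎

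| Order of the iteration count, up to logarithms | $d=1$ | $d=2$ | $d=3$ | general $d$ |
|---|---|---|---|---|
| Constant step sizes | $\kappa^2$ | $\kappa^2$ | $\kappa^2$ | $\kappa^2$ |
| Best 2-bounded sequence, and Algorithm 1 | $\kappa$ | $\kappa^{4/3}$ | $\kappa^{3/2}$ | $\kappa^{2d/(d+1)}$ |

For $d>1$, bounded adaptation is thus polynomially faster than constant step sizes and polynomially slower than restarts. Even with unbounded ratios, the first claim of Theorem 2 with $j=\lceil\kappa^{2d/(d+2)}\rceil$ gives a lower bound $\Omega(\kappa^{2d/(d+2)})$. This exceeds the cost of restarts when $d>2$.

### 7.2 One-dimensional finite differences

Let $(Ax)_p=x_p-x_{p+1}$ for $1\le p\le n$. The singular values are $2\sin(j\pi/(2n+2))$, and $\kappa=\Theta(n)$. The gaps are $\Omega(1/n)$ for $j\le(n+1)/2$, and $\omega_j^2=\Omega(1)$ for larger $j$. So $\Delta=\Theta(1/\kappa)$, and Algorithm 1 matches the complexity bound of restarts up to logarithmic factors.

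### 7.3 Repeated smallest singular value

If $\omega_1=\omega_2$, as for the discrete gradient on a square grid, then $\Delta=\Lambda=\omega_1^2$. By Theorems 1 and 4, adapting a bounded ratio gains at most a constant factor in the worst case, both for the sum of the squared residuals and for the asymptotic speed.

## 8 Conclusion

On bilinear problems, the best spectral radius is not the limit of step size adaptation. That limit depends on how well the small singular values are separated. We identified it for every matrix under two criteria: the sum of the squared residuals, up to logarithmic factors, and the asymptotic speed of bounded sequences, up to constants.

Algorithm 1 serves to show that the lower bounds are nearly attained. We have not optimized its constants or tested it numerically, and its guarantee does not improve on restarts. Two questions remain open.

- For irregular spectra, the worst-case number of iterations needed to divide $D_k$ by 20 with a bounded ratio is only located between $1/\Gamma$ and $1/\Delta$, up to logarithmic factors.
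- Our analysis of linear programs is local and assumes nondegeneracy. We do not know what a varying ratio can gain before the active set is identified.
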